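\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{fullpage}

\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{SketchyCoreSVD: Error Bounds from Elementary Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bounds of Bajaj, Wang and Wang for SketchyCoreSVD, with their sample sizes, constants and success probabilities. A linear recursion, analyzed through the convexity of $x^2$, replaces the matrix Chernoff inequality. One scalar beta variable replaces both Gaussian concentration and the tail bound for Gaussian pseudo-inverses.
\end{abstract}

\section{Introduction}

A matrix that is too large to factor can often be approximated from a few random sketches \cite{woolfe,hmt}. SketchySVD \cite{tyuc} uses three of them: one for the column space, one for the row space, and one for a small core. Bajaj, Wang and Wang \cite{bww} showed that when the leading singular vectors are incoherent, all three can be formed from uniformly sampled rows and columns. They called the method SketchyCoreSVD and proved two guarantees, one for the computed bases and one for the final approximation.

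Their proof has seven lemmas and imports three substantial results. The first is a row sampling bound \cite[Lemma~3.4]{srht}, which comes from the matrix Chernoff inequality and thus from Lieb's concavity theorem \cite{userfriendly} or the Golden--Thompson inequality \cite{aw}. The second is a tail bound for the pseudo-inverse of a Gaussian matrix, which comes from the Wishart eigenvalue density \cite{cd}. The third is Gaussian concentration of measure. The later work on subsampled sketches that we know of reuses the theorem \cite{heo} or imports the sampling bound again \cite{pp}. Recent analyses of sketched least squares \cite{osi,ew} have cleaner linear algebra, but their bounds hold with constant probability or in expectation.\footnote{Appendix~\ref{sec:prior} compares these analyses and lists the ideas we borrow.}

We prove both guarantees without any of the three results. From probability we need only the inequalities of Markov and Jensen, the rotation invariance of Gaussian vectors, and the beta law of a ratio of chi-squared variables. The proof has three parts:
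\begin{itemize}
\item The sampling bound follows by applying one quadratic inequality twice to a linear recursion. No matrix function or trace inequality appears. This is the main new step.
\item The Gaussian error is an average over columns, each controlled by a scalar beta variable. No extreme singular value of a Gaussian matrix is estimated.
\item These two facts give one statement about a random left inverse. Each theorem follows by using that statement twice, together with the Pythagorean identity.
\end{itemize}

\section{Algorithm}

\subsection{SketchyCoreSVD}

We recall the method in the notation of \cite{bww}. Let $\bm{A}\in\mathbb{R}^{M\times N}$ and $0<p\leq q<1$. The sample sizes are $m=pM$, $n=pN$, $m'=qM$ and $n'=qN$. The rank and the sketch sizes obey $1\leq r\leq k\leq s\leq\min\{m,n\}$. We write $[[\cdot]]_r$ for a best rank $r$ approximation, and $\log$ is the natural logarithm.

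\begin{enumerate}
\item Sketches. Draw uniformly random sets of row indices $\Delta,\Delta'$ of sizes $m,m'$, and of column indices $\Theta,\Theta'$ of sizes $n,n'$. Draw standard Gaussian matrices $\bm{\Gamma}\in\mathbb{R}^{k\times m}$, $\bm{\Omega}\in\mathbb{R}^{k\times n}$, $\bm{\Phi}\in\mathbb{R}^{s\times m'}$ and $\bm{\Psi}\in\mathbb{R}^{s\times n'}$. All eight draws are independent. Form
$$
\bm{X}=\bm{\Gamma}\bm{A}^{(\Delta,:)},\qquad
\bm{Y}=\bm{A}^{(:,\Theta)}\bm{\Omega}^*,\qquad
\bm{Z}=\bm{\Phi}\bm{A}^{(\Delta',\Theta')}\bm{\Psi}^*.
$$
\item Reconstruction. Let $\bm{P}\in\mathbb{R}^{N\times k}$ and $\bm{Q}\in\mathbb{R}^{M\times k}$ be the orthonormal factors in QR decompositions of $\bm{X}^*$ and $\bm{Y}$. Set
$$
\bm{C}=(\bm{\Phi}\bm{Q}^{(\Delta',:)})^{\dagger}\,\bm{Z}\,((\bm{\Psi}\bm{P}^{(\Theta',:)})^{\dagger})^*,
\qquad
\hat{\bm{A}}=\bm{Q}\bm{C}\bm{P}^*.
$$
The output is $[[\hat{\bm{A}}]]_r=\bm{Q}[[\bm{C}]]_r\bm{P}^*$.
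\end{enumerate}

\subsection{Theoretical Guarantees}

Split an SVD of $\bm{A}$ as $\bm{U}_1\bm{\Sigma}_1\bm{V}_1^*+\bm{U}_2\bm{\Sigma}_2\bm{V}_2^*$, where the first term is $[[\bm{A}]]_r$. A uniform sample may miss any given row or column, so none should carry too much of the leading singular vectors.

\begin{definition}
We call $[[\bm{A}]]_r$ $(\mu,\nu)$-incoherent when all rows of $\bm{U}_1$ have norm at most $\sqrt{\mu r/M}$ and all rows of $\bm{V}_1$ have norm at most $\sqrt{\nu r/N}$.
\end{definition}

The two theorems below are those of \cite{bww}. The first concerns the bases $\bm{Q}$ and $\bm{P}$, and uses the constants
$$
C_1(p,k,r)=\sqrt{\frac{6e^2}{p}}\cdot\frac{k}{k-r+1}\cdot k^{\frac{3}{k-r+1}},
\qquad
C_2(p,k,r)=\sqrt{\frac{36e^2}{p}}\cdot\frac{\sqrt{k\log k}}{k-r+1}\cdot k^{\frac{3}{k-r+1}}.
$$

\begin{theorem}\label{thm:range}
Let $[[\bm{A}]]_r$ be $(\mu,\nu)$-incoherent, and let $k\geq r+4$, $m\geq 8\mu r\log r$ and $n\geq 8\nu r\log r$. With probability at least $1-\frac{4}{r^3}-\frac{4}{k^3}$,
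\begin{equation}\label{eq:range}
\max\left\{\|\bm{A}-\bm{Q}\bm{Q}^*\bm{A}\|_F,\|\bm{A}-\bm{A}\bm{P}\bm{P}^*\|_F\right\}
\leq(C_1(p,k,r)+1)\|\bm{\Sigma}_2\|_F+C_2(p,k,r)\|\bm{\Sigma}_2\|_2.
\end{equation}
\end{theorem}

\begin{remark*}
Our proof gives the smaller right-hand side $\sqrt{1+C_1(p,k,r)^2}\,\|\bm{\Sigma}_2\|_F$, so the spectral norm term is not needed.
\end{remark*}

The second theorem accounts for the core sketch. Given $\bm{Q}$ and $\bm{P}$, let $\mu'$ and $\nu'$ be such that their rows have norms at most $\sqrt{\mu'k/M}$ and $\sqrt{\nu'k/N}$, respectively. Put
$$
C(q,s,k)=\frac{6e^2}{q}\cdot\frac{s^{1+6/(s-k+1)}}{(s-k+1)^2}\cdot\left(\sqrt{s}+\sqrt{6\log s}\right)^2,
$$
$$
C_3=C_1(p,k,r)\,(\sqrt{3}\,C(q,s,k)+\sqrt{2}),
\qquad
C_4=C_2(p,k,r)\,(\sqrt{3}\,C(q,s,k)+\sqrt{2}).
$$

\begin{theorem}\label{thm:core}
Fix any outcome of $\bm{Q}$ and $\bm{P}$ that satisfies \eqref{eq:range}. Let $s\geq k+4$, $m'\geq 8\mu'k\log k$ and $n'\geq 8\nu'k\log k$. With probability at least $1-\frac{4}{k^3}-\frac{6}{s^3}$ over the core sketch,
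\begin{align*}
\|\bm{A}-\hat{\bm{A}}\|_F&\leq C_3\|\bm{\Sigma}_2\|_F+C_4\|\bm{\Sigma}_2\|_2,\\
\|\bm{A}-[[\hat{\bm{A}}]]_r\|_F&\leq(2C_3+1)\|\bm{\Sigma}_2\|_F+2C_4\|\bm{\Sigma}_2\|_2.
\end{align*}
\end{theorem}

\begin{remark*}
Our proof gives $\frac{4}{s^3}$ in place of $\frac{6}{s^3}$. As in \cite{bww}, the hypotheses involve $\mu'$ and $\nu'$; we do not bound these in terms of $\mu$ and $\nu$.
\end{remark*}

\appendix

\section{Earlier Analyses of Sketches}\label{sec:prior}

For each part of the argument we record the closest earlier work and what we take from it. None of the results cited here is assumed in our proofs.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Row sampling.} The proof in \cite{bww} quotes \cite{srht}, which gives Lemma~\ref{lem:sampling} with the better constant $1/6$ in place of $1/16$. A known elementary approach to matrix concentration \cite{elementary} bounds expected norms through symmetrization and a matrix Khintchine inequality. Our argument is of a different kind. For orthogonal projections, the first level of our recursion is the randomized Kaczmarz iteration. Its mean square decay is due to Strohmer and Vershynin \cite{sv}, and our inequality \eqref{eq:energy}, restricted to that level, is Sen's \cite[Lemma~2]{sen}. One level can show only that every direction is sampled about once. The further levels count how often it is sampled, and we have not seen them used elsewhere. The passage to sampling without replacement is Hoeffding's \cite{hoeffding}, applied to matrices in \cite{gn}.
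\end{minipage}}

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Gaussian maps.} In \cite{bww} the two factors of $(\bm{G}\bm{W})^{\dagger}(\bm{G}\bm{B})$ in Lemma~\ref{lem:gaussian} are bounded separately, with tools from \cite{hmt}. We keep the product whole. This gains a factor $e$ in the squared norm, which pays for our weaker sampling constant. Wang and Townsend \cite{wt} also treat such a product as one object, through a matrix beta law, and \cite{hmt,ew} compute its mean square when $\bm{W}^*\bm{B}=\bm{0}$. We need only the law for a single column, which is Hotelling's \cite{hotelling}. Transferring a tail bound through the convex function $(x-c)_+$ is a standard device; see for example \cite{panchenko}.
\end{minipage}}

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Linear algebra.} The proof in \cite{bww} follows the block projector calculation of \cite[Theorem~9.1]{hmt} and the three-term expansion of the core error from \cite{tyuc}. We instead compare the projection with one explicit competitor, as in \cite{bdm}. We view the reconstruction as sketched least squares, as is done for the generalized Nystr\"om method in \cite{osi,ew}. The core error needs no expansion because Lemma~\ref{lem:inverse} allows an arbitrary matrix $\bm{B}$.
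\end{minipage}}

\section{Proof of Theorem 1}

We use one lemma for each source of randomness. They are proved in Sections~\ref{sec:sampling} and~\ref{sec:gaussian}. Throughout, $d\geq2$ and $\ell\geq d+4$ are integers.

\begin{lemma}\label{lem:sampling}
Let $\bm{U}\in\mathbb{R}^{M\times d}$ have orthonormal columns and rows of norm at most $\sqrt{\mu d/M}$. Let $\Delta$ be a uniformly random subset of $\{1,\dots,M\}$ of size $m=pM\geq8\mu d\log d$. Then $\sigma_d(\bm{U}^{(\Delta,:)})^2\geq p/16$ with probability at least $1-\frac{2}{d^3}$.
\end{lemma}

\begin{lemma}\label{lem:gaussian}
Fix $\bm{W}\in\mathbb{R}^{m\times d}$ with orthonormal columns and any matrix $\bm{B}$ with $m$ rows. Let $\bm{G}\in\mathbb{R}^{\ell\times m}$ be standard Gaussian, and put $h=\ell-d+1$. With probability at least $1-\frac{2}{\ell^3}$, the matrix $\bm{G}\bm{W}$ has rank $d$ and
$$
\|(\bm{G}\bm{W})^{\dagger}\bm{G}\bm{B}\|_F^2\leq\frac{e\,\ell^{2+6/h}}{h^2}\,\|\bm{B}\|_F^2.
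$$
\end{lemma}

Together they give the only probabilistic statement that the two theorems need.

\begin{lemma}\label{lem:inverse}
Let $\bm{U}$ and $\Delta$ be as in Lemma~\ref{lem:sampling}, and let $\bm{G}\in\mathbb{R}^{\ell\times m}$ be an independent standard Gaussian matrix. Define
$$
\bm{L}=\bm{L}(\bm{U},\Delta,\bm{G})=(\bm{G}\bm{U}^{(\Delta,:)})^{\dagger}\bm{G}\bm{I}^{(\Delta,:)}\in\mathbb{R}^{d\times M}.
$$
For each fixed $\bm{B}$ with $M$ rows, with probability at least $1-\frac{2}{d^3}-\frac{2}{\ell^3}$,
$$
\bm{L}\bm{U}=\bm{I}\qquad\text{and}\qquad\|\bm{L}\bm{B}\|_F\leq C_1(p,\ell,d)\,\|\bm{B}\|_F.
$$
\end{lemma}

\begin{proof}
Fix a set $\Delta$ for which Lemma~\ref{lem:sampling} succeeds. A QR decomposition gives $\bm{U}^{(\Delta,:)}=\bm{W}\bm{R}$ with $\|\bm{R}^{-1}\|_2^2\leq16/p$. Apply Lemma~\ref{lem:gaussian} to $\bm{W}$ and $\bm{B}^{(\Delta,:)}$. When it succeeds, $\bm{L}=\bm{R}^{-1}(\bm{G}\bm{W})^{\dagger}\bm{G}\bm{I}^{(\Delta,:)}$. Hence $\bm{L}\bm{U}=\bm{I}$ and, since $16<6e$,
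\[
\|\bm{L}\bm{B}\|_F^2\leq\frac{16}{p}\cdot\frac{e\,\ell^{2+6/h}}{h^2}\,\|\bm{B}^{(\Delta,:)}\|_F^2\leq C_1(p,\ell,d)^2\,\|\bm{B}\|_F^2.\qedhere
\]
\end{proof}

We turn to Theorem~\ref{thm:range}. Its probability bound is vacuous for $r=1$, so let $r\geq2$. Put $\bm{E}=\bm{U}_2\bm{\Sigma}_2\bm{V}_2^*$, and apply Lemma~\ref{lem:inverse} to $\bm{L}=\bm{L}(\bm{U}_1,\Delta,\bm{\Gamma})$ with $\bm{B}=\bm{E}$. With probability at least $1-\frac{2}{r^3}-\frac{2}{k^3}$,
\begin{align*}
\|\bm{A}-\bm{A}\bm{P}\bm{P}^*\|_F^2
&\stackrel{(a)}{\leq}\|\bm{A}-\bm{U}_1\bm{L}\bm{A}\|_F^2
\stackrel{(b)}{=}\|\bm{E}-\bm{U}_1\bm{L}\bm{E}\|_F^2\\
&\stackrel{(c)}{=}\|\bm{E}\|_F^2+\|\bm{L}\bm{E}\|_F^2
\leq\left(1+C_1(p,k,r)^2\right)\|\bm{\Sigma}_2\|_F^2.
\end{align*}
For (a), the rows of $\bm{U}_1\bm{L}\bm{A}=\bm{U}_1(\bm{\Gamma}\bm{U}_1^{(\Delta,:)})^{\dagger}\bm{X}$ lie in the row space of $\bm{P}^*$, and $\bm{A}\bm{P}\bm{P}^*$ is the closest such matrix to $\bm{A}$. Step (b) uses $\bm{L}\bm{U}_1=\bm{I}$, and (c) uses $\bm{U}_1^*\bm{E}=\bm{0}$. The same argument for $\bm{A}^*$, with $\bm{L}(\bm{V}_1,\Theta,\bm{\Omega})$, bounds $\|\bm{A}-\bm{Q}\bm{Q}^*\bm{A}\|_F$. A union bound completes the proof. \qed

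\subsection{Proof of Lemma~\ref{lem:sampling}}\label{sec:sampling}

Let $\bm{u}_i^*$ be row $i$ of $\bm{U}$, and put $\bm{D}_i=\frac{M}{\mu d}\bm{u}_i\bm{u}_i^*$. Then $\bm{0}\preceq\bm{D}_i\preceq\bm{I}$, and the average of the $\bm{D}_i$ is $\rho\bm{I}$ with $\rho=\frac{1}{\mu d}$. Put $\tau=\rho m\geq8\log d$. The desired conclusion is $\sum_{i\in\Delta}\bm{D}_i\succeq\frac{\tau}{16}\bm{I}$.

We first draw indices $i_1,\dots,i_m$ independently and uniformly, and study $\bm{H}=\bm{D}_{i_1}+\dots+\bm{D}_{i_m}$. Start from the $d\times d$ matrices $\bm{K}_0=\bm{0}$ and $\bm{K}_1=\bm{K}_2=\dots=\bm{I}$. For $\bm{D}=\bm{D}_{i_1},\dots,\bm{D}_{i_m}$ in turn, update all levels $j\geq1$ simultaneously by
\begin{equation}\label{eq:recursion}
\bm{K}_j\leftarrow(\bm{I}-\bm{D})\bm{K}_j+\bm{D}\bm{K}_{j-1}.
\end{equation}
Levels $j>m$ remain equal to $\bm{I}$. The recursion is a counter: if the $\bm{D}_i$ were coordinate projections, $\bm{K}_j$ would project onto the coordinates drawn fewer than $j$ times. We track the quantity
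$$
\xi=\sum_{j\geq1}9^{\,t-j}\|\bm{K}_j\|_F^2,\qquad\text{where }t=\frac{\tau}{16}+\frac32.
$$
Our tool is the convexity of $x^2$. Applied to each coordinate in an eigenbasis of $\bm{D}$, it gives, for all vectors $\bm{a}$ and $\bm{b}$,
\begin{equation}\label{eq:convex}
\|(\bm{I}-\bm{D})\bm{a}+\bm{D}\bm{b}\|_2^2\leq\|\bm{a}\|_2^2-\bm{a}^*\bm{D}\bm{a}+\bm{b}^*\bm{D}\bm{b}.
\end{equation}

\textbf{Bound for $\xi$.} Apply \eqref{eq:convex} to the columns in \eqref{eq:recursion}. Given the past, $\bm{D}$ has mean $\rho\bm{I}$, so the new $\|\bm{K}_j\|_F^2$ has conditional mean at most $(1-\rho)\|\bm{K}_j\|_F^2+\rho\|\bm{K}_{j-1}\|_F^2$. Since $\bm{K}_0=\bm{0}$, each step multiplies $\mathbb{E}\xi$ by at most $1-\rho+\rho/9\leq e^{-8\rho/9}$. Initially $\xi=9^td/8$. After all $m$ steps,
\begin{equation}\label{eq:decay}
\mathbb{E}\xi\leq\frac{27}{8}\,d\cdot9^{\tau/16}e^{-8\tau/9}\leq\frac{27}{8}\,d\,e^{-3\tau/4}\leq\frac{27}{8d^5}\leq\frac{1}{d^3},
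\end{equation}
where we used in turn $\log9<20/9$, $\tau\geq8\log d$ and $d\geq2$.

\textbf{Bound for $\bm{H}$.} This step is deterministic. For a unit vector $\bm{x}$, the vectors $\bm{y}_j=\bm{x}-\bm{K}_j\bm{x}$ also follow the recursion \eqref{eq:recursion}. They start at $\bm{0}$ for $j\geq1$, while $\bm{y}_0=\bm{x}$ throughout. By \eqref{eq:convex}, one step increases $\sum_{j\geq1}\|\bm{y}_j\|_2^2$ by at most the finite telescoping sum
$\sum_{j\geq1}(\bm{y}_{j-1}^*\bm{D}\bm{y}_{j-1}-\bm{y}_j^*\bm{D}\bm{y}_j)=\bm{x}^*\bm{D}\bm{x}$. After all $m$ steps,
\begin{equation}\label{eq:energy}
\sum_{j\geq1}\|\bm{x}-\bm{K}_j\bm{x}\|_2^2\leq\bm{x}^*\bm{H}\bm{x}.
\end{equation}
For $w>0$, the minimum of $\|\bm{x}-\bm{z}\|_2^2+w\|\bm{z}\|_2^2$ over $\bm{z}$ is $\frac{w}{1+w}$. Therefore
\begin{align*}
\bm{x}^*\bm{H}\bm{x}+\xi
&\geq\sum_{j\geq1}\left(\|\bm{x}-\bm{K}_j\bm{x}\|_2^2+9^{\,t-j}\|\bm{K}_j\bm{x}\|_2^2\right)
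\geq\sum_{j\geq1}\frac{9^{\,t-j}}{1+9^{\,t-j}}\\
&\geq\int_1^{\infty}\frac{9^{\,t-v}}{1+9^{\,t-v}}\,\mathrm{d}v=\log_9(1+9^{\,t-1})\geq t-1.
\end{align*}
As $\bm{x}$ was arbitrary,
\begin{equation}\label{eq:lower}
\bm{H}\succeq\left(\frac{\tau}{16}+\frac12-\xi\right)\bm{I}.
\end{equation}

\textbf{Sampling without replacement.} Choose $\Delta$ uniformly among the sets of size $m$ that contain $i_1,\dots,i_m$. The joint law of $(i_1,\dots,i_m,\Delta)$ is invariant under permutations of $\{1,\dots,M\}$. So $\Delta$ has the uniform law required by the lemma, and given $\Delta$, each of the $m$ draws is uniform on $\Delta$. By \eqref{eq:lower},
$$
\sum_{i\in\Delta}\bm{D}_i=\mathbb{E}(\bm{H}\mid\Delta)\succeq\left(\frac{\tau}{16}+\frac12-\mathbb{E}(\xi\mid\Delta)\right)\bm{I}.
$$
By \eqref{eq:decay} and Markov's inequality, $\mathbb{E}(\xi\mid\Delta)\leq\frac12$ with probability at least $1-\frac{2}{d^3}$. \qed

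\subsection{Proof of Lemma~\ref{lem:gaussian}}\label{sec:gaussian}

The matrix $\bm{G}_1=\bm{G}\bm{W}\in\mathbb{R}^{\ell\times d}$ is standard Gaussian, so it has rank $d$ almost surely. For a fixed unit vector $\bm{b}$, put $T_{\bm{b}}=\|\bm{G}_1^{\dagger}\bm{G}\bm{b}\|_2^2$.

\textbf{Bound for one column.} Write $\bm{b}=\bm{W}\bm{b}_1+\bm{b}_2$ with $\bm{W}^*\bm{b}_2=\bm{0}$. Then $\bm{G}\bm{b}_2=\|\bm{b}_2\|_2\,\bm{g}$ for a standard Gaussian vector $\bm{g}$ independent of $\bm{G}_1$. By the Cauchy--Schwarz inequality,
$$
T_{\bm{b}}\leq\left(\|\bm{b}_1\|_2+\|\bm{b}_2\|_2\|\bm{G}_1^{\dagger}\bm{g}\|_2\right)^2\leq1+\|\bm{G}_1^{\dagger}\bm{g}\|_2^2.
$$
Let $\bm{z}\in\mathbb{R}^d$ be another independent standard Gaussian vector. We have the equalities in law
$$
\|\bm{G}_1^{\dagger}\bm{g}\|_2^2
\ \stackrel{(a)}{\sim}\ \bm{z}^*(\bm{G}_1^*\bm{G}_1)^{-1}\bm{z}
\ \stackrel{(b)}{\sim}\ \|\bm{z}\|_2^2\,\left[(\bm{G}_1^*\bm{G}_1)^{-1}\right]_{11}
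\ \stackrel{(c)}{\sim}\ \chi_d^2/\chi_h^2,
$$
with independent chi-squared variables at the end. In (a), given $\bm{G}_1$, the vector $\bm{G}_1^{\dagger}\bm{g}$ is centered Gaussian with covariance $(\bm{G}_1^*\bm{G}_1)^{-1}$. In (b), we condition on $\bm{z}$ and use the rotation invariance of $\bm{G}_1$. In (c), the reciprocal of the diagonal entry is the squared distance from the first column of $\bm{G}_1$ to the span of the others, which has codimension $h$.

Thus $T_{\bm{b}}\leq1/\beta$, where $\beta\sim\chi_h^2/(\chi_h^2+\chi_d^2)$ has the beta density proportional to $y^{a-1}(1-y)^{\gamma}$ on $(0,1)$, with $a=h/2$ and $\gamma=d/2-1\geq0$. Put $u=\frac{a}{a+\gamma}=\frac{h}{\ell-1}$. The factor $(1-y)^{\gamma}$ is at most $1$. On $(0,u)$ it is at least $e^{-a}$: this is clear for $\gamma=0$, and otherwise $(1-u)^{\gamma}=(1+a/\gamma)^{-\gamma}\geq e^{-a}$. So for all $w>0$,
\begin{equation}\label{eq:tail}
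\mathbb{P}\{T_{\bm{b}}>w\}\leq\frac{\int_0^{1/w}y^{a-1}\,\mathrm{d}y}{e^{-a}\int_0^uy^{a-1}\,\mathrm{d}y}
=\frac{1}{\ell^3}\left(\frac{c}{w}\right)^a,
\qquad\text{where }c=\frac{e(\ell-1)}{h}\,\ell^{6/h}.
\end{equation}

\textbf{Bound for all columns.} We may assume $\bm{B}\neq\bm{0}$. The ratio $T=\|\bm{G}_1^{\dagger}\bm{G}\bm{B}\|_F^2/\|\bm{B}\|_F^2$ is a convex combination, with fixed weights, of the $T_{\bm{b}}$ for the normalized nonzero columns $\bm{b}$ of $\bm{B}$. By Jensen's inequality and \eqref{eq:tail},
$$
\mathbb{E}(T-c)_+\leq\max_{\bm{b}}\mathbb{E}(T_{\bm{b}}-c)_+
\leq\frac{1}{\ell^3}\int_c^{\infty}\left(\frac{c}{w}\right)^a\mathrm{d}w=\frac{2}{\ell^3}\cdot\frac{c}{h-2}.
$$
Markov's inequality now gives, with probability at least $1-\frac{2}{\ell^3}$,
$$
T\leq c\cdot\frac{h-1}{h-2}\leq c\cdot\frac{h+2}{h}\leq c\cdot\frac{\ell+1}{h}\leq\frac{e\,\ell^{2+6/h}}{h^2},
$$
where we used $5\leq h\leq\ell-1$. \qed

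\section{Proof of Theorem 2}

The bases $\bm{Q}$ and $\bm{P}$ are now fixed. Abbreviate
$$
\varepsilon=C_1(p,k,r)\|\bm{\Sigma}_2\|_F+C_2(p,k,r)\|\bm{\Sigma}_2\|_2,
\qquad
\kappa=C(q,s,k).
$$
Both $C_1(p,k,r)$ and $C_1(q,s,k)$ are at least $\sqrt6\,e>6$. So the right-hand side of \eqref{eq:range} is at most $\frac76\varepsilon$, and $\kappa\geq C_1(q,s,k)^2>36$.

\textbf{Bound for the projection.} Put $\bm{F}=\bm{A}-\bm{Q}\bm{Q}^*\bm{A}\bm{P}\bm{P}^*$. By the Pythagorean identity and \eqref{eq:range},
$$
\|\bm{F}\|_F^2=\|\bm{A}-\bm{A}\bm{P}\bm{P}^*\|_F^2+\|(\bm{A}-\bm{Q}\bm{Q}^*\bm{A})\bm{P}\bm{P}^*\|_F^2\leq\frac{49}{18}\,\varepsilon^2.
$$

\textbf{Bound for $\hat{\bm{A}}$.} Let $\bm{L}_1=\bm{L}(\bm{Q},\Delta',\bm{\Phi})$ and $\bm{L}_2=\bm{L}(\bm{P},\Theta',\bm{\Psi})$. They are independent, and $\bm{C}=\bm{L}_1\bm{A}\bm{L}_2^*$ by the definition of $\bm{C}$. Apply Lemma~\ref{lem:inverse} to $\bm{L}_1$ with $\bm{B}=\bm{F}$. Then, given $\bm{L}_1$, apply it to $\bm{L}_2$ with $\bm{B}=(\bm{L}_1\bm{F})^*$. With probability at least $1-\frac{4}{k^3}-\frac{4}{s^3}$,
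$$
\bm{L}_1\bm{Q}=\bm{L}_2\bm{P}=\bm{I}
\qquad\text{and}\qquad
\|\bm{L}_1\bm{F}\bm{L}_2^*\|_F\leq C_1(q,s,k)^2\|\bm{F}\|_F\leq\kappa\|\bm{F}\|_F.
$$
On this event $\bm{C}=\bm{Q}^*\bm{A}\bm{P}+\bm{L}_1\bm{F}\bm{L}_2^*$, so $\bm{A}-\hat{\bm{A}}=\bm{F}-\bm{Q}(\bm{L}_1\bm{F}\bm{L}_2^*)\bm{P}^*$. The two terms are orthogonal because $\bm{Q}^*\bm{F}\bm{P}=\bm{0}$. Hence
$$
\|\bm{A}-\hat{\bm{A}}\|_F^2\leq(1+\kappa^2)\|\bm{F}\|_F^2\leq\frac{49}{18}(1+\kappa^2)\,\varepsilon^2\leq3\kappa^2\varepsilon^2.
$$
This proves the first claim, since $(\sqrt3\,\kappa+\sqrt2)\,\varepsilon=C_3\|\bm{\Sigma}_2\|_F+C_4\|\bm{\Sigma}_2\|_2$.

\textbf{Bound for $[[\hat{\bm{A}}]]_r$.} We finish with the usual truncation argument, as in \cite{bww,tyuc}. Since $[[\hat{\bm{A}}]]_r$ is at least as close to $\hat{\bm{A}}$ as $[[\bm{A}]]_r$ is,
$$
\|\bm{A}-[[\hat{\bm{A}}]]_r\|_F\leq\|\bm{A}-\hat{\bm{A}}\|_F+\|\hat{\bm{A}}-[[\bm{A}]]_r\|_F\leq2\|\bm{A}-\hat{\bm{A}}\|_F+\|\bm{\Sigma}_2\|_F.
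$$
The second claim follows from the first. \qed

\end{document}
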